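# Exact convergence rate of the posterior for Dirichlet mixtures of normals with unknown scale and a doubling mixing density

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Dirichlet location mixture of normals, with a prior on the scale, is fitted to a sample from a normal mixture. The true mixing distribution is supported on finitely many compact intervals and has a doubling density on each, as uniform, beta and truncated normal laws do. The base measure has sub-Gaussian tails and a bounded density, continuous and positive on an open interval containing that support. The scale prior has a density bounded below near the true scale, and needs only polynomial tails at zero and infinity. It is shown that the Hellinger distance between a posterior draw and the true density is asymptotically equal to $\{\ln n/(2n\ln\ln n)\}^{1/2}$. This is the minimax order, with no logarithmic loss. The error of the Bayes estimator is smaller by a factor $\sqrt2$, and its constant is locally optimal, even among estimators that know the scale.

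## 1. Introduction

Write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and, for a finite measure $F$ on $\mathbb R$, set

$$f_{F,\sigma}(x)=\int\phi_\sigma(x-\theta)\,dF(\theta).$$

The observations $X^n=(X_1,\dots,X_n)$ are i.i.d. from a law $P_0$ with density $f_0=f_{F_0,\sigma_0}$, where $F_0$ has compact support. Following Lo (1984), the prior is $\Pi=\mathcal D_\alpha\times\mu$: the mixing distribution is a Dirichlet process with finite base measure $\alpha$, and $\sigma$ has law $\mu$. The loss is $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$.

Ghosal and van der Vaart (2001) obtained the posterior rate $(\ln n)^\kappa/\sqrt n$, with $\kappa\ge1$, when $\sigma$ stays between two positive constants. Scricciolo (2001, Theorem 2.1) let the support of $\mu$ reach zero. Assuming $\mu(\sigma<s)\lesssim\exp(-cs^{-2/\beta})$ for some $\beta\in(0,1/2)$, she found the rate $n^{-1/2+\beta}(\ln n)^\kappa$, and noted that the optimal rate was unknown. The factor $n^\beta$ was later removed for priors of inverse-gamma type (Scricciolo, 2012, Theorem 4.1). Recent work treats the recovery of the mixing measure (Bariletto *et al.*, 2026) and the case of finitely supported $F_0$ (Ascolani, 2026). For infinitely supported $F_0$, we know of no published Hellinger bound for this posterior that is better than $\ln n/\sqrt n$.

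The minimax rate is now known. Put

$$k_n=\frac{\ln n}{\ln\ln n}.$$

For a known scale and mixing distributions on a given compact interval, the minimax squared Hellinger risk has order $k_n/n$. The lower bound is due to Polyanskiy and Wu (2021, Theorem 20) and the upper bound to Chen and Wu (2026, Theorem 18).

We prove that the posterior attains this rate with a fixed prior and an unknown scale, and we find the constant. Compared with Theorem 2.1 of Scricciolo (2001), the condition on $\mu$ is much weaker, the base measure is asked to have a bounded density, and $F_0$ must have a doubling density on finitely many intervals.

The usual lower bound on the prior mass of a small ball costs a factor $\ln n$ per dimension. We avoid this loss by bounding the prior density of about $k_n$ moments of $F$ from above and below, with bounds that agree up to a factor $e^{o(k_n)}$. This density is governed by a Hankel determinant, and the unknown scale is handled by following that determinant along the heat flow.

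Several ingredients have precedents. The change of variables from atoms to moments is classical Gaussian quadrature. Its use here was suggested by tridiagonal matrix models (Dumitriu and Edelman, 2002) and their link with Dirichlet processes (Nakano *et al.*, 2026). Hermite moments and Hankel matrices were applied to normal mixtures with unknown variance by Lindsay (1989) and Wu and Yang (2020). Submodels of fixed dimension built from the orthogonal polynomials of $F_0$ appear in Zhang and Volgushev (2025).

Section 2 contains the main theorem. Section 3 shows that the constant of the Bayes estimator cannot be improved. Technical lemmas are in the Appendix.

## 2. Exact convergence rate of the posterior for location mixtures

The assumptions are the following.

**(D)** The support $K$ of $F_0$ is a finite union of disjoint nondegenerate compact intervals, and $F_0$ has a Lebesgue density. There is a constant $C$ such that $F_0(2J\cap J_0)\le CF_0(J)$ for each component $J_0$ and each interval $J\subseteq J_0$. Here $2J$ is the concentric interval of twice the length.

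**(P1)** $\mu$ has a density bounded away from zero on a nondegenerate interval containing $\sigma_0$, and $\int(\sigma^c+\sigma^{-c})\,d\mu<\infty$ for some $c>0$.

**(P2)** $\alpha$ has a bounded density $\alpha'$, which is continuous and positive on an open interval containing $K$, and $\alpha(|\theta|>s)\lesssim e^{-cs^2}$ for some $c>0$.

Condition (D) holds when the density is comparable on $K$ to a constant, or to a finite product $\prod_i|\theta-\theta_i|^{a_i}$ with all $a_i>-1$. Uniform, gamma and inverse-gamma scale priors whose support contains $\sigma_0$ satisfy (P1). Normal base measures satisfy (P2).

Let $\hat f_n$ be the posterior mean of $f=f_{F,\sigma}$, and let $\mathcal U$ be the set of probability measures $F\ll F_0$ with $1/2\le dF/dF_0\le2$.

**Theorem 2.1.** *Assume (D), (P1) and (P2). For every $\eta>0$, in $P_0^n$-probability,*

$$\Pi\Big(\Big|\frac n{k_n}d_H^2(f,f_0)-\frac12\Big|>\eta\ \Big|\ X^n\Big)\to0,$$

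$$\frac n{k_n}d_H^2(\hat f_n,f_0)\to\frac14,\qquad \Pi\Big(\Big|\frac n{k_n}d_H^2(f,\hat f_n)-\frac14\Big|>\eta\ \Big|\ X^n\Big)\to0.$$

*The convergence is uniform when the true mixing distribution ranges over $\mathcal U$.*

### Notation for the proof

After an affine change of the data, the convex hull of $K$ is $[-1,1]$. Write $L=\ln n$, $k=k_n$ and $M=\alpha(\mathbb R)$, and let $Z$ be standard normal. Inequalities are meant for large $n$. The positive constants $c,C$ may change from line to line. They, and all remainder terms, are uniform in $(F,\sigma)$.

Let $\mathcal P_j$ be the real polynomials of degree at most $j$, and $\|\cdot\|_K$ the supremum norm on $K$. Let $\omega$ be the equilibrium measure of $K$, and $g$ the Green function of its complement with pole at infinity, extended by zero on $K$. The orthonormal polynomials of $F_0$ are $p_j$, with leading coefficients $\gamma_j>0$. For a finite measure $G$ put $H_r(G)=\det(\int\theta^{i+j}dG)_{0\le i,j<r}$. In particular, $H_r(F_0)=\prod_{j<r}\gamma_j^{-2}$.

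For a given $\sigma$, set

$$t=\sigma^2-\sigma_0^2,\qquad \Lambda=\max\{\sqrt k,(|t|k^4)^{1/3}\}.$$

The heat flow on polynomials is $A_tq(\theta)=Eq(\theta+\sqrt tZ)=\sum_i(t/2)^iq^{(2i)}(\theta)/i!$, where $\sqrt t$ is imaginary if $t<0$. Define

$$u_j=\phi_{\sigma_0}*(p_jF_0),\qquad \psi_j=A_{-\sigma_0^2}p_j,\qquad \lambda_j=(\gamma_j\sigma_0^j\sqrt{j!})^{-1},$$

$$b_j(G)=\int A_tp_j\,dG=\int\psi_jf_{G,\sigma},\qquad \|u\|^2=\int u^2/f_0.$$

Then $u_0=f_0$ and $\int\psi_iu_j=\delta_{ij}$. By Lemma A.1(i), $\ln\lambda_j=-\frac12j\ln j+O(j)$ and $j^{-C}\le\lambda_j/\lambda_{j-1}\le(\sigma_0\sqrt j)^{-1}$ for $j\ge2$.

Put $C_0=2/\sigma_0$. Let $d=2r-1$ be the largest odd integer with $\sqrt n\lambda_d\ge e^{(C_0+3)\sqrt k}$, and let $D=d+\lfloor k^{1/3}\rfloor$ and $m=d+\lfloor k^{9/10}\rfloor$. Then

$$d\sim k,\qquad \sqrt n\lambda_d\le e^{C\sqrt k},\qquad \min_{j\le D}\sqrt n\lambda_j\ge e^{(C_0+3-o(1))\sqrt k}.\tag{2.1}$$

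Gram–Schmidt applied to $u_1/f_0,\dots,u_m/f_0$ in $L_2(P_0)$ gives a centred orthonormal vector $\xi=(\xi_1,\dots,\xi_m)$. View $\mathbb R^d$ as the first $d$ coordinates of $\mathbb R^m$, and define the $d\times d$ matrix $U$ by $\sum_{j=1}^db_ju_j=n^{-1/2}\langle Ub,\xi\rangle f_0$. Lemma A.2, (2.1) and Hadamard's inequality give

$$|b_j|\le e^{-2\sqrt k}|Ub|,\qquad \det U\le\prod_{j=1}^d\sqrt n\lambda_je^{C\sqrt j}.\tag{2.2}$$

The approximate prior density of $Ub$ will turn out to be

$$\varrho=\frac{\rho_r}{\det U},\qquad \rho_r=\frac{\exp\{r\int\ln\alpha'\,d\omega-(2r-1)\int g\,d\alpha\}}{H_r(F_0)^2\prod_{j=1}^{2r-1}\gamma_j}.$$

By Lemma A.1(i), $\rho_{j+1}/\rho_j=j^{O(1)}$. Consequently $\varrho\ge e^{-L^2}$.

Let $\bar\varepsilon=L^4/\sqrt n$ and $R=\sqrt k/(2C_1)$, with $C_1$ from Lemma A.2. Consider the nested sets of pairs $(F,\sigma)$

$$\mathcal B_0=\{d_H(f,f_0)\le\bar\varepsilon\},\quad \mathcal B_1=\mathcal B_0\cap\{|t|\le k^{-3/2}\},\quad \mathcal B_2=\mathcal B_1\cap\{F(|\theta|>R)\le n^{-3}\}.$$

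Since $f\le1/\sigma$, the scale is bounded on $\mathcal B_0$ by a constant $\bar\sigma\ge\sigma_0$. Let $\bar F$ be the restriction of $F$ to $[-R_0,R_0]$, where $R_0=1+2\sigma_0\sqrt L$.

Call a function *tame* if its modulus is at most $e^{Ck+C\sqrt k|x|}$. Fix $R_1$ as a large multiple of $\sqrt L$. A tame function is at most $n^{o(1)}$ on $[-R_1,R_1]$, and its $P_0$-moments of fixed order are at most $n^{o(1)}$. Its integral over $|x|>R_1$ against $f_{G,\sigma}$ is $O(n^{-2})$, for every subprobability $G$ on $[-R_0,R_0]$ and every $\sigma\le\bar\sigma$. By Lemma A.2, $\xi$ is tame. Set

$$\tilde\xi=\xi1_{[-R_1,R_1]},\quad y(f)=\sqrt n\int\tilde\xi f,\quad W_n=\frac1{\sqrt n}\sum_{i=1}^n\tilde\xi(X_i),\quad \mathcal L_n(f)=\prod_{i=1}^n\frac f{f_0}(X_i).$$

As $E_0|\xi|^4=o(n)$, Chebyshev's inequality gives $|W_n|^2=m+O_P(\sqrt k)$. Likewise, the first $d$ coordinates of $W_n$ have squared norm $d+O_P(\sqrt k)$.

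Finally, write $F=\Gamma/|\Gamma|$, where $\Gamma$ is the gamma process. Its atoms $(w,\theta)$ form a Poisson process with intensity $w^{-1}e^{-w}dw\,d\alpha(\theta)$, and its total mass $|\Gamma|$ is independent of $F$. For $v\ge0$,

$$Ee^{-\int v\,d\Gamma}=e^{-\int\ln(1+v)\,d\alpha}.\tag{2.3}$$

A measure $S=\sum_{i=1}^rw_i\delta_{\theta_i}$ with $r$ atoms has $H_r(S)=\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^2$. It is determined by its moments of orders $0,\dots,2r-1$, and the Jacobian of the moment map is the confluent Vandermonde determinant $\prod_iw_i\prod_{i<j}(\theta_i-\theta_j)^4$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) therefore reads

$$E\sum_S\Phi(S,\Gamma-S)=\int\frac{e^{-|S|}\prod_i\alpha'(\theta_i)}{H_r(S)^2}\,E\Phi(S,\Gamma)\,dS,\qquad\Phi\ge0.\tag{2.4}$$

The sum runs over all choices of $r$ atoms of $\Gamma$, and $dS$ is Lebesgue measure on the $2r$ moments. This identity holds for every $r$.

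### Proof of Theorem 2.1

*Step 1: a preliminary rate.* Let $N=\lceil L^3\rceil$. In the stick-breaking representation of $F$, consider the set where

$$\sum_{i>N}w_i\le1/n,\qquad \max_{i\le N}|\theta_i|\le L^2,\qquad |\ln\sigma|\le L^3.$$

Its complement has prior probability at most $n\{M/(M+1)\}^N+CNe^{-cL^4}+Ce^{-cL^3}$. Discretize the weights, the locations and $\ln\sigma$ with meshes $1/(nN)$, $e^{-L^3}/n$ and $1/n$. This covers the set by $e^{O(L^6)}$ Hellinger balls of radius $O(n^{-1/2})$.

Each ball that meets $\mathcal B_0^c$ can be tested against $f_0$ with both errors at most $e^{-cn\bar\varepsilon^2}=e^{-cL^8}$ (Ghosal *et al.*, 2000, Section 7). Take the maximum of these tests and apply Fubini's theorem and Markov's inequality. With probability tending to one,

$$\int_{\mathcal B_0^c}\mathcal L_n\,d\Pi\le e^{-cL^3}.\tag{2.5}$$

*Step 2: the marginal likelihood.* We show that, with probability tending to one,

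$$\int\mathcal L_n\,d\Pi\ge\varrho\,(2\pi e)^{k/2}e^{-o(k)}.\tag{2.6}$$

Restrict the scale to $|t|\le e^{-\sqrt k}$, a set of $\mu$-probability at least $ce^{-\sqrt k}$. We use (2.4) with $r'=r+\lceil\sqrt{k/\ln k}\rceil$ atoms, and put $d'=2r'-1$.

Let $\chi=e^{d'g}$ on $[-R,R]$ and $\chi=n^3$ elsewhere. On the right of (2.4), restrict $\Gamma$ to the event $\int\chi\,d\Gamma\le e^{-\sqrt k}$. By (2.3) with $v=k^2e^{\sqrt k}\chi$, and by (P2), its probability is at least

$$(2k^2e^{\sqrt k})^{-M}e^{-\int\ln\chi\,d\alpha}-e^{-k^2}\ge e^{-d'\int g\,d\alpha-C\sqrt k}.$$

Take such a $\Gamma$, a number $s\in[1,1+1/k]$, and $b\in\mathbb R^{d'}$ satisfying

$$|U(b_1,\dots,b_d)|\le3\sqrt k,\qquad |b_j|\le e^{-C_2\sqrt k}\quad(d<j\le d'),$$

where $C_2$ is large. By (2.2), all $|b_j|\le e^{-\sqrt k}$. Define a linear functional $\ell$ on $\mathcal P_{d'}$ by

$$\ell(1)=s-|\Gamma|,\qquad \ell(A_tp_j)=sb_j-b_j(\Gamma|_{[-R,R]})\quad(1\le j\le d').$$

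By (A.1), $|b_j(\Gamma|_{[-R,R]})|\le k^Ce^{-\sqrt k}$ and $\|A_{-t}q-q\|_K\le k^Ce^{-\sqrt k}\|q\|_K$. Expanding $A_{-t}q$ in the $p_j$ gives

$$\Big|\ell(q)/s-\int q\,dF_0\Big|\le e^{-\sqrt k/2}\int|q|\,dF_0,\qquad q\in\mathcal P_{d'}.$$

Thus $\ell$ is positive on nonzero polynomials that are nonnegative on $K$. Gaussian quadrature represents it by a positive measure $S$ with $r'$ atoms, and $H_{r'}(S)\asymp H_{r'}(F_0)$. The nodes lie in $[-1,1]$. No gap of $K$ contains two nodes $\theta_1,\theta_2$, since $\ell$ would then vanish at $(\theta-\theta_1)(\theta-\theta_2)\prod_{i>2}(\theta-\theta_i)^2$. Lemma A.1(ii) and (iv) now give

$$\int e^{d'g}dS\le k^C,\qquad \prod_i\alpha'(\theta_i)=e^{r'\int\ln\alpha'd\omega+o(k)}.$$

If $l_i$ is the Lagrange polynomial of the $i$th node, (A.1) gives $w_i=\ell(l_i^2)\ge k^{-C}\|l_i^2\|_K\ge k^{-C}/\chi(\theta_i)$. Every atom of $\Gamma$ has $w\chi(\theta)\le e^{-\sqrt k}$. So $S$ can be recovered from $S+\Gamma$, and at most one term contributes on the left of (2.4).

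For $F=(S+\Gamma)/s$ we have $b_j(F|_{[-R,R]})=b_j$ when $1\le j\le d'$. Moreover $\sqrt n\lambda_{d'}\le e^{-c\sqrt{k\ln k}}$. By (A.3) with $i=d'$, the density $f_{F,\sigma}$ has the form (A.4) with $y=U(b_1,\dots,b_d)+O(e^{-\sqrt k})$.

Now $dS=s^{d'}ds\,db/\prod_{j\le d'}\gamma_j$. The ranges of $s$ and $b_{d+1},\dots,b_{d'}$ have total volume $e^{-o(k)}$, and $\rho_{r'}=\rho_re^{o(k)}$. Hence (2.4) and Lemma A.3 yield

$$\int\mathcal L_n\,d\Pi\ge\varrho e^{-o(k)}\int_{z\in\mathbb R^d,\ |z|\le3\sqrt k}e^{\langle z,W_n\rangle-|z|^2/2}\,dz$$

with probability tending to one. The first $d$ coordinates of $W_n$ have norm $(1+o_P(1))\sqrt k$, so (2.6) follows.

*Step 3: upper bounds on the prior.* By Lemma A.5(i), $t<-k^{-3/2}$ on $\mathcal B_0\setminus\mathcal B_1$. By Lemma A.4 and (2.2), the vector $(b_j(\bar F))_{1\le j\le d}$ lies in a fixed box of volume at most $e^{Ck^{3/2}}/\det U$. Apply Lemma A.6 with $I=[-R_0,R_0]$ and the determinant bound of Lemma A.5(ii). This gives

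$$\Pi(\mathcal B_0\setminus\mathcal B_1)\le\varrho e^{Ck^{3/2}-ck^{5/3}}.\tag{2.7}$$

For a Borel function $\Psi\ge0$ on $\mathbb R^m$, let $\Psi^*(y)=\sup_{|y'-y|<2}\Psi(y')$. We claim that, uniformly in $\Psi$,

$$\int_{\mathcal B_1}\Psi(y(f))\,d\Pi\le\varrho e^{o(k)}\int_{\mathbb R^m}\Psi^*,\qquad \int_{\mathcal B_1\setminus\mathcal B_2}\Psi(y(f))\,d\Pi\le\varrho e^{-ck}\int_{\mathbb R^m}\Psi^*.\tag{2.8}$$

Fix $\sigma$ with $|t|\le k^{-3/2}$, so that $\Lambda\le k^{5/6}$. Let $I_n$ be the neighbourhood of $K$ in Lemma A.5, and write $b_j=b_j(F|_{I_n})$. Lemma A.2 gives

$$y(f)=U(b_1,\dots,b_d)+\sqrt n\sum_{j>d}b_j\int\xi u_j+\sqrt n\int\tilde\xi f_{F|_{I_n^c},\sigma}+o(1).$$

On $\mathcal B_1$, (A.3) and (A.6) give $\sqrt n|b_j|\|u_j\|\le e^{C\Lambda}(C/\sqrt k)^{j-d}$ for $j>d$. All but the first $O(\Lambda/\ln k)$ terms of the series therefore add up to $o(1)$. Discretizing the remaining coefficients places the series within $1/2$ of a deterministic set of at most $e^{C\Lambda^2/\ln k}$ points.

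The third term depends only on $F|_{I_n^c}$. With $B=[-R,R]\setminus I_n$, (A.6) forces $\int_Be^{dg}dF\le e^{C\Lambda}$. By (2.3) and Markov's inequality,

$$P\Big(\int_Be^{dg}d\Gamma\le2e^{C\Lambda}\Big)\le e\,(2e^{C\Lambda})^Me^{-d\int_Bg\,d\alpha}=e^{-d\int g\,d\alpha+o(k)}.$$

Apply Lemma A.6 with $I=I_n$ to each point of the discretization, using Lemma A.5(iii). Then average the argument of $\Psi^*$ over the unit ball of the last $m-d$ coordinates, whose volume is $e^{-o(k)}$. The integral of $\Psi(y(f))$ over the section of $\mathcal B_1$ at $\sigma$ is thus at most

$$\varrho\exp\big\{o(k)+C\Lambda^2/\ln k-c\Lambda^21_{\{\Lambda>\sqrt k\}}\big\}\int\Psi^*\le\varrho e^{o(k)}\int\Psi^*.$$

Outside $\mathcal B_2$ there is the additional requirement $\Gamma(|\theta|>R)>n^{-3}$. It is independent of $\Gamma|_B$. By (2.3) and (P2), its probability is at most $C\alpha(|\theta|>R)\ln(1+n^3)\le e^{-ck}$. Integration over $\sigma$ proves (2.8).

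*Step 4: removing distant atoms.* The event $E_n=\{|W_n|^2\le m+k^{3/4}\}$ has $P_0^n$-probability tending to one. On $\mathcal B_0$,

$$P_f^n(E_n)\le e^{o(k)}(e/2)^{m/2}e^{-|y(f)|^2/4}.\tag{2.9}$$

To see this, note that $|\tilde\xi|\le n^{o(1)}$ and $\|f-f_0\|_1\le2\bar\varepsilon$. Under $f$, the vector $W_n$ therefore has mean $y(f)$, of norm at most $n^{o(1)}$, and covariance $\mathrm{Id}+O(n^{-1/2+o(1)})$. The second and third derivatives of $e^{-|x|^2/2}$ are bounded in operator norm, uniformly in the dimension. Lindeberg's replacement argument gives

$$E_fe^{-|W_n|^2/2}=2^{-m/2}e^{-|y(f)|^2/4}+O(n^{-1/3}).$$

If $|y(f)|^2\le L/10$, the remainder is smaller than the main term, and Markov's inequality gives (2.9). Otherwise $E_n$ requires a deviation of size $(1-o(1))|y(f)|$ in the direction of $-y(f)$. Bernstein's inequality bounds its probability by $e^{-|y(f)|^2/3}$, and (2.9) again holds.

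For $\Psi(y)=e^{-|y|^2/4}$ we have $\int\Psi^*\le(4\pi)^{m/2}e^{C\sqrt k}$. By Fubini's theorem, (2.8) and (2.9),

$$E_0\Big[1_{E_n}\int_{\mathcal B_1\setminus\mathcal B_2}\mathcal L_n\,d\Pi\Big]=\int_{\mathcal B_1\setminus\mathcal B_2}P_f^n(E_n)\,d\Pi\le\varrho(2\pi e)^{k/2}e^{-ck}.$$

Combine this with (2.5)–(2.7) and Markov's inequality. With probability tending to one,

$$\Pi(\mathcal B_0^c\mid X^n)\le n^{-2},\qquad \Pi(\mathcal B_2^c\mid X^n)\le e^{-ck}.\tag{2.10}$$

*Step 5: comparison with a normal law.* On $\mathcal B_2$, apply (A.3) to $F|_{[-R,R]}$ with $i=d$, and use (A.6). Since $\Lambda=o(m-d)$, the density has the form (A.4). Lemma A.3 gives, uniformly on $\mathcal B_2$,

$$\ln\mathcal L_n(f)=\tfrac12|W_n|^2-\tfrac12|y(f)-W_n|^2+o_P(1).$$

Let $Z_m$ be standard normal in $\mathbb R^m$. By (2.6), (2.8) and Cauchy–Schwarz, with probability tending to one and simultaneously for all Borel sets $B$,

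$$\Pi\big(\mathcal B_2\cap\{y(f)-W_n\in B\}\mid X^n\big)\le e^{o(k)}E\big[e^{2|Z_m|}1_{\{\operatorname{dist}(Z_m,B)<2\}}\big]\le e^{o(k)}P\big(\operatorname{dist}(Z_m,B)<2\big)^{1/2}.$$

Fix $\eta>0$. For every unit vector $v$, even one depending on the data, each of the events

$$\big||y(f)-W_n|^2-k\big|>\eta k,\qquad |\langle v,y(f)-W_n\rangle|>\eta\sqrt k$$

thus has posterior probability at most $e^{-c(\eta)k}$. Taking $v=W_n/|W_n|$ shows that $|y(f)|^2/k\to2$ in posterior probability. By Lemma A.3, $2\sqrt n\,d_H(f,f_0)=|y(f)|+o(1)$. This proves the first assertion.

Let $f^*$ be the posterior mean conditional on $\mathcal B_2$. By convexity, Lemma A.3 also applies to $f^*$. Take $v$ parallel to $y(f^*)-W_n$ and use $|y(f)|\le3L^4$ on $\mathcal B_2$. This gives $|y(f^*)-W_n|=o_P(\sqrt k)$. Convexity of $d_H^2$ and (2.10) give

$$d_H^2(\hat f_n,f^*)\le4\bar\varepsilon^2e^{-ck}+2n^{-2}=o(1/n).$$

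Consequently, by Lemma A.3,

$$2\sqrt n\,d_H(\hat f_n,f_0)=|W_n|+o_P(\sqrt k),\qquad 2\sqrt n\,d_H(f,\hat f_n)=|y(f)-W_n|+o_P(\sqrt k),$$

uniformly on $\mathcal B_2$. The other two assertions follow.

All estimates depend on $F_0$ only through $K$, the constants in the bound $F_0(J)\ge c|J|^C$ for intervals $J\subseteq K$, and the constant in (A.2). These can be chosen uniformly over $\mathcal U$. □

Theorem 2.1 also describes Hellinger credible balls centred at $\hat f_n$, at any fixed level in $(0,1)$. Their radius divided by $d_H(\hat f_n,f_0)$ tends to one in probability. Enlarging the radius by any fixed factor greater than one therefore gives frequentist coverage tending to one.

## 3. Optimality of the Bayes estimator

By Theorem 2.1, the probability that $d_H^2(\hat f_n,f_{F,\sigma_0})>c_*k_n/n$ tends to zero uniformly over $F\in\mathcal U$, for every $c_*>1/4$. No estimator has this property for a constant below $1/4$.

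**Theorem 3.1.** *Assume (D), and let $0<c_*<1/4$. For any density estimators $\tilde f_n$, which may depend on $F_0$ and $\sigma_0$,*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal U}P^n_{f_{F,\sigma_0}}\Big(d_H^2(\tilde f_n,f_{F,\sigma_0})>c_*\frac{k_n}n\Big)>0.$$

*Proof.* Fix $a>0$. For $z\in[-a,a]^d$, let $b=U^{-1}z$ and $F_z=(1+\sum_{j=1}^db_jp_j)F_0$. By (2.2) and (A.1), $dF_z/dF_0\to1$ uniformly. Hence $F_z\in\mathcal U$, and the mixture $f_z=(1+n^{-1/2}\langle z,\xi\rangle)f_0$ satisfies $f_z/f_0\to1$ uniformly. The Fisher information of the sample for each $z_i$ is thus $1+o(1)$.

Let $\tilde z_i$ be the projection onto $[-a,a]$ of $2\sqrt n\int(\tilde f_n^{1/2}-f_0^{1/2})\xi_if_0^{1/2}$. Lemma A.3 and Bessel's inequality give $|\tilde z-z|\le2\sqrt n\,d_H(\tilde f_n,f_z)+o(1)$.

Give the $z_i$ independent priors with density $a^{-1}\cos^2(\pi z_i/2a)$, whose Fisher information is $\pi^2/a^2$. Let $\delta_n$ be the supremum in the statement. The van Trees inequality (Gill and Levit, 1995), applied to each coordinate, gives

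$$\frac d{1+\pi^2/a^2+o(1)}\le E|\tilde z-z|^2\le(4c_*+o(1))k+4a^2d\,\delta_n.$$

Since $d\sim k$ and $4c_*<1$, a sufficiently large $a$ proves the claim. □

Condition (D) is used for the polynomial inequalities and for the effect of the scale near the endpoints of $K$. No claim is made about the exact rate for compactly supported mixing distributions that fail it.

## Appendix A. Auxiliary results

Conditions (D), (P1) and (P2) are in force wherever the corresponding objects appear. For $q\in\mathcal P_j$, $j\ge1$, and $\zeta\in\mathbb C$,

$$\|q^{(i)}\|_K\le\frac{(Cj^2)^i}{i!}\|q\|_K,\qquad \|q\|_K\le Cj^C\int|q|\,dF_0,\qquad |q(\zeta)|\le e^{jg(\zeta)}\|q\|_K.\tag{A.1}$$

The first is V. Markov's inequality on each component. The second follows from the first, because doubling implies $F_0(J)\ge c|J|^C$ for intervals $J\subseteq K$. The third is the Bernstein–Walsh inequality; see Ransford (1995) for the potential theory used here. Comparison with a single component gives $g(\zeta)\le\operatorname{arcosh}(1+C\operatorname{dist}(\zeta,K))$.

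We also need the Bernstein inequality for doubling weights (Mastroianni and Totik, 2000, Section 7). On each component $[a,a']$ of $K$,

$$\int_a^{a'}\sqrt{(\theta-a)(a'-\theta)}\,|q'|\,dF_0\le Cj\int_a^{a'}|q|\,dF_0.\tag{A.2}$$

For $\tau\ge0$, the Hermite expansion gives $E[(A_{-\tau}q)(\theta+\sqrt\tau Z)^2]=\sum_i\tau^iq^{(i)}(\theta)^2/i!$. We call this the *Hermite identity*.

**Lemma A.1.**

(i) *$\gamma_j\ge\gamma_{j-1}$, and $\gamma_j(\operatorname{cap}K)^j=j^{O(1)}$ for $j\ge2$, where $\operatorname{cap}$ is logarithmic capacity.*

(ii) *$e^{2jg(\theta)}\le Cj^4\sum_{i\le j}p_i(\theta)^2$ for real $\theta$ and $j\ge1$.*

(iii) *Let $M_j(t)=\sup_{\theta\in K}Ee^{jg(\theta+\sqrt tZ)}$. Then $\|A_tq\|_K\le M_j(t)\|q\|_K$ on $\mathcal P_j$, and, for $i\le j$,*

$$M_j(t)\le Ce^{C(|t|j^4)^{1/3}},\qquad M_j(t)\le M_{2i}(t)^{1/2}(C+C\sqrt{|t|j})^{j-i}.$$

(iv) *Let $\theta_1,\dots,\theta_r$ lie in a fixed compact interval where $\alpha'$ is continuous and positive, with all but $O(1)$ of them within $o(1)$ of $K$ as $r\to\infty$. If $\prod_{i<j}(\theta_i-\theta_j)^2\ge H_r(F_0)e^{-O(r)}$, then $\sum_i\ln\alpha'(\theta_i)=r\int\ln\alpha'\,d\omega+o(r)$.*

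*Proof.* We have $\gamma_{j-1}/\gamma_j=\int\theta p_jp_{j-1}dF_0\le1$. The upper bound on $\gamma_j$ follows from (A.1) as $\zeta\to\infty$.

The function $Q_j(\zeta)=\int p_j(\theta)(\zeta-\theta)^{-1}dF_0$ is bounded by $1/\operatorname{dist}(\zeta,K)$ and is asymptotic to $\gamma_j^{-1}\zeta^{-j-1}$. The maximum principle for $\ln|Q_j|+(j+1)g$ gives

$$|Q_j(\zeta)|\le C(j+1)^2e^{-(j+1)g(\zeta)}\quad\text{if }\operatorname{dist}(\zeta,K)\ge(j+1)^{-2}.$$

Letting $\zeta\to\infty$ completes (i). The Christoffel–Darboux formula gives $p_jQ_{j-1}-p_{j-1}Q_j=\gamma_j/\gamma_{j-1}\ge1$. This proves (ii) at distance at least $j^{-2}$ from $K$. At smaller distances, $jg\le C$ and $p_0=1$.

The norm bound in (iii) follows from (A.1). For the first bound on $M_j$, use $jg(\theta+\sqrt tZ)\le Cj|t|^{1/4}|Z|^{1/2}\le Z^2/4+C(|t|j^4)^{1/3}$. For the second, use Cauchy–Schwarz and $e^{g(\theta+\sqrt tZ)}\le C(1+\sqrt{|t|}|Z|)$.

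In (iv), $H_r(F_0)=(\operatorname{cap}K)^{r^2}e^{o(r^2)}$ by (i). Any weak limit of the empirical measures of the nodes is carried by $K$. Truncating the logarithmic kernel shows that its energy is at most $-\ln\operatorname{cap}K$. The limit is therefore $\omega$. □

**Lemma A.2.** *For $j\ge1$,*

$$\|u_j\|\le\lambda_je^{C\sqrt j},\qquad \|\psi_j\|_{L_2(P_0)}\le\lambda_j^{-1}e^{C_0\sqrt j},\qquad \frac{|u_j(x)|}{\lambda_jf_0(x)}+\lambda_j|\psi_j(x)|\le e^{Cj+C\sqrt j|x|},$$

*and $\xi$ is tame. There is a constant $C_1$ with the following property. If $|t|\le k^{-3/2}$, $1\le a\le\sqrt k/(2C_1)$ and $G$ is a finite measure on $[-a,a]$, then $f_{G,\sigma}=\sum_{j\ge0}b_j(G)u_j$ and*

$$|b_j(G)|\,\|u_j\|\le\lambda_ie^{C\Lambda}\Big(\frac{C_1a}{\sqrt k}\Big)^{j-i}\int e^{ig}dG,\qquad d\le i\le m,\quad j\ge i.\tag{A.3}$$

*Proof.* Interpolate $\theta\mapsto\phi_{\sigma_0}(x-\theta)$ at the zeros of $p_j$. Orthogonality and the Hermite–Genocchi formula for the remainder give a probability $\nu_j$ on $[-1,1]$ such that

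$$u_j(x)=\frac{\lambda_j}{\sqrt{j!}}\int\mathrm{He}_j\Big(\frac{x-\theta}{\sigma_0}\Big)\phi_{\sigma_0}(x-\theta)\,d\nu_j(\theta).$$

Here $\mathrm{He}_j$ is the monic Hermite polynomial. Both bounds on $u_j$ follow from $\phi_{\sigma_0}(x-\theta)/f_0(x)\le Ce^{C|x|}$ and

$$|\mathrm{He}_j(x)|\le C^j(|x|+\sqrt j)^j,\qquad E[\mathrm{He}_j(Z)^2e^{vZ}]=e^{v^2/2}\sum_l\binom jl^2v^{2l}(j-l)!\le j!\,e^{v^2/2+2|v|\sqrt j}.$$

The zeros of $p_j$ lie in $[-1,1]$. Hence $|\psi_j(x)|\le\gamma_jE(1+|x|+\sigma_0|Z|)^j$, and $|p_j^{(j-l)}|\le\gamma_j2^lj!/l!$ on $K$. The first inequality gives the pointwise bound on $\psi_j$. The second, with the Hermite identity, gives

$$\|\psi_j\|^2_{L_2(P_0)}\le\lambda_j^{-2}\sum_l\frac{(4j/\sigma_0^2)^l}{l!^2}\le\lambda_j^{-2}e^{2C_0\sqrt j}.$$

Since $\xi_i=\sum_{j=1}^mE_0[\psi_j\xi_i]\,u_j/f_0$, the vector $\xi$ is tame.

For fixed $x$, the series $\sum_ju_j(x)p_j(\zeta)$ converges locally uniformly in $\zeta$. It equals $\phi_{\sigma_0}(x-\zeta)$ on $K$, hence everywhere. Put $\zeta=\theta+\sqrt tZ$ and integrate to obtain the expansion. Termwise integration is justified by $\lambda_j\le(C/\sqrt j)^j$ and $E|p_j(\zeta)|\le C^j(a+\sqrt{|t|j})^j$.

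Finally, on $[-a,a]$,

$$|A_tp_j(\theta)|\le Cj^CM_j(t)e^{jg(\theta)}\le j^Ce^{C\Lambda}e^{ig(\theta)}\{Ca(1+\sqrt{|t|j})\}^{j-i}.$$

Combine this with $\lambda_j/\lambda_i\le(C/\sqrt j)^{j-i}$, with $j^Ce^{C\sqrt j}\le e^{C\sqrt k}C^{j-i}$, and with $(1+\sqrt{|t|j})/\sqrt j\le C/\sqrt k$. This proves (A.3). □

**Lemma A.3.** *Consider the densities of the form*

$$f=f_0+n^{-1/2}\langle y,\xi\rangle f_0+\sum_{j>m}b_ju_j+h,\tag{A.4}$$

*where $|b_j|\|u_j\|\le n^{-1/2}e^{-\sqrt k}2^{m-j}$ and $\|h\|_1+\|h\|_\infty\le Cn^{-3}$, and where either $|y|\le L$ or $d_H(f,f_0)\le\bar\varepsilon$. Uniformly over them, $y(f)=y+O(e^{-\sqrt k})$ and*

$$\big\|2\sqrt n(\sqrt f-\sqrt{f_0})-\langle y(f),\xi\rangle\sqrt{f_0}\big\|_2\to0,\qquad \ln\mathcal L_n(f)=\langle y(f),W_n\rangle-\tfrac12|y(f)|^2+o_P(1).$$

*Proof.* Tameness and Bessel's inequality give $|y(f)-y|\le2e^{-\sqrt k}+|y|/n$. If $d_H(f,f_0)\le\bar\varepsilon$, then $|y(f)|\le n^{o(1)}$. So $|y|\le n^{o(1)}$ in both cases.

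Replacing $f$ by $(f-h)_+$ changes its square root by $O(n^{-3/2})$ in $L_2$. For real $x_1,x_2$,

$$\big|\sqrt{(1+x_1+x_2)_+}-1-x_1/2\big|\le C(x_1^2+|x_2|).$$

Take $x_1=n^{-1/2}\langle y,\xi\rangle$ and $x_2=\sum_{j>m}b_ju_j/f_0$. The right side has $L_2(P_0)$ norm $o(n^{-1/2})$. This proves the first expansion, and also shows that $|y|\le3L^4$.

Let $\bar b_j$ be the largest allowed value of $|b_j|$. Since $u_j/f_0$ is centred,

$$E_0\sup\Big|\sum_ix_2(X_i)\Big|\le\sqrt n\sum_{j>m}\bar b_j\|u_j\|\le e^{-\sqrt k}.$$

Similarly, $E_0\sup\sum_ix_2(X_i)^2\le e^{-2\sqrt k}$. With probability tending to one, all $|X_i|\le R_1$ and all $f_0(X_i)\ge n^{-3/2}$, so that $\sum_i|h/f_0|(X_i)\le Cn^{-1/2}$. The bound $E_0|\xi|^4\le n^{o(1)}$ gives

$$\max_i|\xi(X_i)|=O_P(n^{1/3}),\qquad n^{-1}\sum_i\xi\xi^{\mathsf T}(X_i)=\mathrm{Id}+O_P(n^{-1/3}).$$

Now apply $\ln(1+x)=x-x^2/2+O(|x|^3)$ to each $f(X_i)/f_0(X_i)$ and sum. □

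**Lemma A.4.** *On $\mathcal B_0$, $|b_j(\bar F)-\delta_{j0}|\le n^{-1/2}\lambda_j^{-1}e^{(C_0+1)\sqrt k}$ for $j\le D$. Moreover,*

$$\Big|\int q\,d\bar F-\int A_{-t}q\,dF_0\Big|\le e^{-\sqrt k}\int|A_{-t}q|\,dF_0,\qquad q\in\mathcal P_D,\tag{A.5}$$

$$\int e^{dg}d\bar F\le e^{C\Lambda}.\tag{A.6}$$

*Proof.* We have $F(|\theta|>R_0)\le2P_f(|X|>R_0)\le C\bar\varepsilon^2$. Hence $\Delta=\sqrt{f_{\bar F,\sigma}}-\sqrt{f_0}$ satisfies $\|\Delta\|_2\le C\bar\varepsilon$. Write

$$b_j(\bar F)-\delta_{j0}=2\int\psi_j\sqrt{f_0}\,\Delta+\int\psi_j\Delta^2.$$

The first term is at most $C\bar\varepsilon\lambda_j^{-1}e^{C_0\sqrt j}$ in modulus. The function $\lambda_j\psi_j$ is tame and $\Delta^2\le f_{\bar F,\sigma}+f_0$. Splitting at $|x|=R_1$ therefore bounds the second term by $\lambda_j^{-1}n^{-1+o(1)}$. This proves the first claim.

By (2.1), that bound is at most $e^{-(2-o(1))\sqrt k}$. Expanding $A_{-t}q$ in the $p_j$ and using (A.1) gives (A.5). For (A.6), apply (A.5) to $\sum_{i\le r}p_i^2$ and use Lemma A.1(ii) and (iii). □

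For the next lemma, let $\Omega$ be the monic polynomial with a simple zero at each endpoint of $K$, so that $K=\{\Omega\le0\}$. Put $Y=1+c\Omega$, with $c$ so small that $Y\ge0$ on $\mathbb R$. Define

$$\eta_n=1/\ln k,\qquad I_n=\{Y\le1+2\eta_n\},\qquad \Theta_t(q)=\int A_{-t}(q^2)\,dF_0\quad(q\in\mathcal P_{r-1}).$$

**Lemma A.5.** *The following hold uniformly on $\mathcal B_0$ and in $q\in\mathcal P_{r-1}$.*

(i) *$t\le C(\ln k/k)^4$, and $\int q^2d\bar F=(1+o(1))\Theta_t(q)$.*

(ii) *If $t<-k^{-3/2}$, then $H_r(\bar F)\ge H_r(F_0)e^{ck^{5/3}}$.*

(iii) *If $|t|\le k^{-3/2}$, then $\int_{I_n}q^2dF=(1+o(1))\Theta_t(q)$ and*

$$H_r(F|_{I_n})\ge H_r(F_0)\exp\big\{c\Lambda^21_{\{\Lambda>\sqrt k\}}-o(k)\big\}.$$

*Proof.* Write $T_N$ for the Chebyshev polynomial of degree $N$.

*The size of a positive $t$.* Let $\nu=\bar F*N(0,t)$. By (A.5), $\int Q\,d\nu=(1+o(1))\int Q\,dF_0$ for nonnegative $Q\in\mathcal P_D$. Let $v$ be the smaller of $\sqrt t$ and the length of the rightmost component of $K$. Cauchy–Schwarz for a Gaussian shift gives

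$$\Big(\int Q(\theta+v)\,d\nu\Big)^2\le e^{v^2/t}\int Q^2d\nu.$$

Take $Q=T_N^2$ with $N=\lfloor D/4\rfloor$. Then $F_0([1-v/2,1])\,T_N(1+v/2)^2\le C$, so $v^Ce^{ck\sqrt v}\le C$. Thus $v\le C(\ln k/k)^2$, which is the bound on $t$.

*The determinant for $t>0$.* Put $p=\lceil\ln^3k\rceil$. Suppose that $Q\in\mathcal P_D$ vanishes to order $p$ at every endpoint of $K$. Within distance $cp^2/k^2$ of an endpoint, with $c$ small, Taylor's formula and (A.1) give $|Q'|\le k^22^{-p}\|Q\|_K\le\int|Q|dF_0$ on $K$. Using (A.2) on the rest of $K$, we obtain

$$\int|Q'|\,dF_0\le\frac{Ck^2}p\int|Q|\,dF_0.$$

For $Q=(\Omega^pq)^2$, it follows that $\int|Q^{(i)}|dF_0\le(Ck^2/p)^i\int Q\,dF_0$ for every $i$. Indeed, for $i\le p$ we iterate the last inequality, and for $i>p$ we use (A.1). Since $tk^4/p^2\to0$, the series for $A_{-t}$ and (A.5) give

$$\int(\Omega^pq)^2d\bar F=(1+o(1))\int(\Omega^pq)^2dF_0.\tag{A.7}$$

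By Markov's inequality in (A.1), $|q|\ge\|q\|_K/2$ at some point of $K$ at distance at least $c/k^2$ from the endpoints. Also, $|\Omega|\le k^C$ on $[-R_0,R_0]$. Hence (A.7) and (A.1) imply

$$\int q^2d\bar F\ge k^{-Cp}\|q\|_K^2.\tag{A.8}$$

As $M_D(-t)\le k^p$, (A.5) and (A.8) prove (i) for $t>0$.

Consider the eigenvalues of the form $\int q^2d\bar F$ relative to $\int q^2dF_0$ on $\mathcal P_{r-1}$. The multiples of $\Omega^p$ have codimension $O(p)$. By (A.7) and the min–max principle, all but $O(p)$ eigenvalues are at least $1-o(1)$. By (A.8), the others are at least $k^{-Cp}$. Therefore $H_r(\bar F)\ge H_r(F_0)e^{-o(k)}$. Note that $\Lambda=\sqrt k$ in this case.

*The determinant for $t=-\tau\le0$.* Now let $\nu=F_0*N(0,\tau)$. Then $\Theta_t(q)=\int q^2d\nu$, and (A.5) gives both (i) and $H_r(\bar F)\sim H_r(\nu)$. The operator $A_{-\tau}$ is unipotent. By the Hermite identity, $H_r(\nu)$ is thus the determinant, in the monomial basis, of the form

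$$V_\tau(q)=\sum_{i\ge0}\frac{\tau^i}{i!}\int(q^{(i)})^2dF_0.$$

This form increases with $\tau$, so $H_r(\nu)\ge H_r(F_0)$.

Suppose $k^{-5/2}\le\tau\le k^{-3/2}$, so that $\Lambda^3=\tau k^4$. Let $h=\lfloor c\Lambda\rfloor$ and $N=\lfloor r/(2h)\rfloor$, with $c$ so small that $25/(\tau N^4)\le h/10$. Take $q$ in the $h$-dimensional span of $(1-T_N)^i$, $h\le i<2h$. Then $q\in\mathcal P_{r-1}$ vanishes to order $h$ at $1$. Its maximum modulus over $[-1,1]$ is attained in $[\cos(\pi/N),1]$, an interval of length at most $5/N^2$. Taylor's formula at $1$, Cauchy–Schwarz and (A.1) give

$$V_0(q)\le\|q\|_K^2\le\sum_i\frac{\tau^i}{i!}q^{(i)}(1)^2\cdot\sum_{i\ge h}\frac{(h/10)^i}{i!}\le k^Ce^{-h}V_\tau(q).$$

So $h$ eigenvalues of $V_\tau$ relative to $V_0$ exceed $e^{h/2}$, and none is below one. Hence $H_r(\nu)\ge H_r(F_0)e^{c\Lambda^2}$. Monotonicity in $\tau$ gives (ii).

*Restriction to $I_n$.* It remains to show that $\int_{I_n^c}q^2d\bar F=o(\Theta_t(q))$ when $|t|\le k^{-3/2}$, since the determinant then changes by a factor $e^{o(k)}$. With $l=\lfloor k^{1/4}\rfloor$, we have $Y^lq^2\in\mathcal P_D$ and

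$$\int_{I_n^c}q^2d\bar F\le(1+2\eta_n)^{-l}\int Y^lq^2d\bar F.$$

For $t>0$, the last integral is at most $2k^p\|q\|_K^2$, and (A.8) gives the claim.

For $t\le0$, it is at most $2\int Y^lq^2d\nu$. The region $Y\le1+\eta_n$ contributes at most $2(1+\eta_n)^l\Theta_t(q)$. Its complement is at distance at least $c\eta_n$ from $K$. By Cauchy–Schwarz it contributes at most $e^{C\Lambda-c\eta_n^2k^{3/2}}\|q\|_K^2$. Finally, $\|q\|_K^2\le M_D(t)\|A_{-t}q^2\|_K\le e^{C\Lambda}\Theta_t(q)$. Since $l\eta_n\to\infty$, the claim follows. □

**Lemma A.6.** *Fix $\sigma$, a compact set $I$, a number $H>0$ and a positive definite quadratic form $\Theta$ on $\mathcal P_{r-1}$. Let $\mathcal A$ be a measurable set of distributions $F$ satisfying $H_r(F|_I)\ge H$ and $\Theta(q)/2\le\int_Iq^2dF\le2\Theta(q)$ for all $q\in\mathcal P_{r-1}$. Write $b=(b_1,\dots,b_d)$. For measurable $\Phi\ge0$,*

$$\int_{\mathcal A}\Phi\big(b(F|_I),F|_{I^c}\big)\,d\mathcal D_\alpha\le\frac{e^{o(k)}a^r}{H^2\prod_{j=1}^d\gamma_j}\ \sup_{1\le s\le2}E\int_{\mathbb R^d}\Phi(b,\Gamma|_{I^c}/s)\,db,$$

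*where $a=\sup\alpha'$. If $I=I_n$ and $H\ge H_r(F_0)e^{-k}$, one may take $a=\exp\int\ln\alpha'\,d\omega$. The term $o(k)$ is uniform in $\sigma$, $H$, $\Theta$, $\mathcal A$ and $\Phi$.*

*Proof.* By independence, restricting to $s=|\Gamma|\in[1,1+1/k]$ costs a factor at most $Ck$. Give an atom $(w,\theta)$ in $I$ the mark $w\sup_{q\ne0}q(\theta)^2/\Theta(q)$. The marks form a Poisson process with intensity at most $M\,dx/x$.

For a configuration of atoms, let $J$ be the least number of marks in $(0,4]$ that must be removed for the remaining marks in $(0,4]$ to sum to at most $1/4$. Count the marks above $j^{-2}$, and apply an exponential Markov inequality to the sum of the smaller ones. This gives

$$P(J>j)\le\frac{\{M\ln(4j^2)\}^j}{j!}+Ce^{-j^2/4}.$$

Thus every exponential moment of $J$ is bounded uniformly. Since $\binom{r+j}r\le(1+x)^r(1+1/x)^j$ for every $x>0$, we obtain

$$E\binom{r+J}r^2\le e^{o(r)},\qquad E\Big[\binom{r+J}r^21_{\{J>r\}}\Big]=O(e^{-vr})\quad\text{for every }v>0.\tag{A.9}$$

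Let $F\in\mathcal A$. By Cauchy–Binet, $H_r(\Gamma|_I)=\sum_SH_r(S)$, the sum running over the choices of $r$ atoms in $I$. Sample such a choice with probability proportional to $H_r(S)$. The rank-one determinant formula shows that an atom is included with probability $w\sup_{q\ne0}q(\theta)^2/\int_Iq^2d\Gamma$. This lies between a quarter of its mark and twice its mark. In particular, all marks are at most $4$.

Let $S$ maximize $H_r(S)$, and compute $J$ from $\Gamma-S$. With probability at least $1/2$, the sample uses only atoms of $S$ and the $J$ removed atoms. Therefore

$$H_r(S)\ge H\Big/\Big\{2\binom{r+J}r\Big\}.\tag{A.10}$$

Bound the indicator of $\mathcal A$ by the number of choices $S$ in $I$ that satisfy (A.10), and apply (2.4). For fixed remaining atoms, the map $S\mapsto(s,b(F|_I))$ is injective, and $dS=s^dds\,db/\prod_{j\le d}\gamma_j$ with $s^d\le C$. The variable $J$ depends only on the remaining atoms in $I$, so it is independent of $\Gamma|_{I^c}$. Now (A.9) proves the first assertion.

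For the second, note that (A.10) and $J\le r$ imply the hypothesis of Lemma A.1(iv). Hence $\prod_i\alpha'(\theta_i)\le e^{r\int\ln\alpha'd\omega+o(k)}$ on $\{J\le r\}$. The contribution of $\{J>r\}$ is absorbed by the second bound in (A.9). □
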